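# Approximate Markov chains for log-concave generalized linear models at nearly linear cost per draw

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider posteriors on $\mathbb R^p$ whose negative log density is a sum of $N$ convex functions of linear predictors. For every such posterior we construct an approximate Markov chain which, once tuned, gives one nearly uncorrelated draw at the expected cost of polylogarithmically many likelihood evaluations. No smoothness or condition number bound is assumed, and $p$ may be comparable to $N$. If the posterior is supported on a known box, with a known bound on the oscillation of its log density, then burn-in and tuning cost $Np^2$ operations up to logarithmic factors, using fast matrix multiplication. Costs are counted in exact real arithmetic.

**Keywords:** Markov chain Monte Carlo, subsampling, data augmentation, Poincaré inequality.

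---

An approximating Markov kernel is useful when it saves more computation than it loses in accuracy and mixing. Johndrow and Mattingly [16] gave bounds for this trade-off and applied them to data augmentation and minibatching in generalized linear models. Their finding for minibatching was negative: in their logistic regression example, accurate acceptance probabilities required more than half of the data. Johndrow, Pillai and Smith [17] later proved a lower bound. Under their conditions on the model and the control variates, a reversible subsampling chain must read of order $N/\log N$ observations per effective draw.

This leaves the converse question of whether about one pass through the data is always *enough*. The question matters when the dimension is large or the posterior is far from Gaussian, because standard chains then need many passes per effective draw.

We show that the answer is yes, up to logarithmic factors and after tuning, for every log-concave generalized linear model. The terms may have kinks or hard constraints, and the data may be separable, imbalanced or misspecified. The tuning needs about $p$ pilot draws. For finite terms on a box we also show how the chain can tune itself from a cold start. The total cost of $n$ effective draws is then $\tilde O(Np^2+nNp)$, and the first term is the classical cost of one least squares fit.

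The construction combines the two devices studied in [16]. We attach a slice variable to each observation, as in [9], which turns the posterior into an exponential density on a polyhedron. The exact kernel is a billiard in this polyhedron. The approximating kernel reads an observation only when a collision with it has become possible. The main new estimate, Theorem 2.7, says that the $N$ latent variables cost only a logarithmic factor in the Poincaré constant, provided a suitable linear function is first subtracted from each term.

Earlier guarantees are of three kinds. Subsampling with control variates [4, 6, 24] can cost much less than one pass per draw, but it relies on accurate Taylor expansions. For smooth, strongly log-concave targets there are sharp bounds for Gibbs sampling [2] and high-accuracy stochastic gradient methods [8], with costs that grow with a condition number. General log-concave samplers need no such assumptions, but use $\tilde O(p^2)$ evaluations of the full density per draw after rounding [19, 20]. To our knowledge, no published bound for this whole class is free of polynomial factors in both the dimension and the conditioning.

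Several ingredients are borrowed. Billiard samplers appear in [14, 23], and their mixing is analyzed in [11, 20]. Mangoubi and Vishnoi [22] postpone the checking of distant constraints in the ball walk on a polytope, which leads to about $Np^2$ operations per draw. Section 3 applies that idea to ballistic motion and to likelihood terms. We rely on Klartag's bound for the Kannan–Lovász–Simonovits constant [18]. Other sources are credited where they are used. Our constants and logarithmic factors are large, and we make no claim about practical speed.

## 1. Bounds for generalized linear models

### 1.1 Models and costs

**Assumption 1.1.** The measure $\mu$ on $\mathbb R^p$ has density proportional to $e^{-U}$, where
$$U(x)=\sum_{i=1}^N f_i(\langle w_i,x\rangle),\qquad 0<\int e^{-U}<\infty .$$
Each $w_i$ is nonzero, and each $f_i:\mathbb R\to(-\infty,\infty]$ is convex and lower semicontinuous.

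A Gaussian or Laplace prior, or a box constraint, contributes $p$ of the $N$ terms. The assumption covers logistic, probit, Poisson and quantile regression, with or without linear inequality constraints. Integrability forces the $w_i$ to span $\mathbb R^p$, so $N\ge p$.

We count exact real arithmetic, including square roots, integer parts and standard random variates. A *row operation* consists of $O(p)$ arithmetic operations and $O(1)$ evaluations of a single $f_i$. One evaluation of $U$ costs $N$ row operations. Rows may be read in any order.

The letters $C,c$ denote universal constants. The notation $\tilde O$ hides a universal power of $\log(N/\epsilon)$.

### 1.2 Basic approximation results

As in [16], we compare the kernel that is run with an exact kernel that contracts. Here the one-step error is averaged over the invariant measure.

**Definition 1.2.** An algorithm with transition kernel $\mathcal P_\epsilon$ is an *$(\epsilon,B)$-sampler* for $\mu$ if there are a probability measure $\tilde\mu$ and a kernel $\mathcal P$, with $\tilde\mu\mathcal P=\tilde\mu$, such that:

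* (a) $\|\tilde\mu-\mu\|_{TV}\le\epsilon$.
* (b) $\|\mathcal P\varphi\|\le\epsilon^2\|\varphi\|$ in $L^2(\tilde\mu)$ whenever $\tilde\mu\varphi=0$.
* (c) From a common starting point with law $\tilde\mu$, steps of $\mathcal P_\epsilon$ and $\mathcal P$ can be coupled to agree on an event of probability at least $1-\epsilon$. The expected number of row operations spent on this event is at most $B$.

Condition (b) is what we mean by nearly uncorrelated draws.

**Proposition 1.3.** Let $\mathcal P_\epsilon$ be an $(\epsilon,B)$-sampler with $\epsilon\le1/2$.

(i) If $X_0\sim\mu$, then outside an event of probability $(n+1)\epsilon$ the chain agrees for $n$ steps with a stationary $\mathcal P$-chain, at expected cost at most $nB$. For $|\varphi|\le1$,
$$\mathbf E\Big(\frac1n\sum_{j=1}^n\varphi(X_j)-\mu\varphi\Big)^2\le\frac{\operatorname{var}_\mu\varphi}{n}+Cn\epsilon .$$

(ii) If a measure $\rho$ of mass $|\rho|$ satisfies $\rho\le2\mu^{\otimes m}$, then
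$$\big\|\rho\,\mathcal P_\epsilon^{\otimes m}-|\rho|\,\mu^{\otimes m}\big\|_{TV}\le Cm\epsilon .$$
Outside a set of mass $Cm\epsilon$, the expected cost of this step is at most $2mB$.

*Proof.* For (i), couple the starting points by (a) and each step by (c). By (b), the time average of the stationary chain has variance at most $(1+C\epsilon^2)\operatorname{var}_{\tilde\mu}\varphi/n$.

For (ii), remove mass at most $2m\epsilon$ from $\rho$ so that the remainder is dominated by $2\tilde\mu^{\otimes m}$. Apply (c) in each coordinate. Finally, $\mathcal P^{\otimes m}$ and its adjoint have norm at most $\epsilon^2$ on mean zero functions. ∎

Costs on exceptional events cause no difficulty. Suppose a run has expected cost $B$ outside an event of probability $\epsilon$. Stopping it after $B/\epsilon$ operations gives expected cost at most $2B$, and changes its output with probability at most $2\epsilon$.

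Our first main result is the following.

**Theorem 1.4.** Suppose Assumption 1.1 holds, $1\le k\le p$ and $0<\epsilon<1/2$. From $\tilde O(k)$ independent draws from $\mu$, and with $\tilde O(Np^2)$ operations, one can construct a kernel that with probability at least $1-\epsilon$ is an $(\epsilon,B)$-sampler with
$$B=\tilde O\big(N\sqrt{p/k}\big).$$
In particular, $k=p$ gives $B=\tilde O(N)$.

To dispense with the pilot draws we need crude information about the posterior.

**Assumption 1.5.** $U$ is finite exactly on a known bounded box, and a number $M\ge2$ is known with $\sup U-\inf U\le M$ on this box.

**Theorem 1.6.** Suppose Assumptions 1.1 and 1.5 hold, $n\ge1$ and $0<\epsilon<1/2$. There is an algorithm, using no pilot draws, that returns $X_1,\dots,X_n$ with the following properties. Each $X_j$ has law within $\epsilon$ of $\mu$ in total variation, and for every $|\varphi|\le1$,
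$$\mathbf E\Big(\frac1n\sum_{j=1}^n\varphi(X_j)-\mu\varphi\Big)^2\le\frac{\operatorname{var}_\mu\varphi}{n}+\epsilon .$$
The expected cost is $\tilde O(N(p+n))$ evaluations of single terms and $\tilde O(Np^2+nNp)$ arithmetic operations. Here $\tilde O$ hides a universal power of $\log(NnM/\epsilon)$.

The term $Np^2$ uses matrix multiplication with exponent $\omega<5/2$. With classical multiplication it becomes $Np^{5/2}$.

Both theorems are proved in Section 4.

## 2. The exact kernel

We use three published facts.

* **(F1)** A log-concave random variable $t$ has density at most $1/\operatorname{sd}(t)$, and mass at least $1/e$ on each side of its mean. Also $\mathbf P(|t|>u(\mathbf Et^2)^{1/2})\le e^{1-u}$ [21, Section 5].
* **(F2)** Marginals of log-concave functions are log-concave (Prékopa's theorem; see [7]).
* **(F3)** Let $\nu$ be log-concave on $\mathbb R^d$, $d\ge2$, and let $C_P$ be the best constant in $\operatorname{var}_\nu\varphi\le C_P\int|\nabla\varphi|^2d\nu$. Then $C_P\le C\log d\,\|\operatorname{cov}\nu\|_{op}$ [18].

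Fix an accuracy $\eta\le c/N^2$ and put $L=\log(1/\eta)$.

### 2.1 A piecewise linear model

**Assumption 2.1.** We know $x_0\in\mathbb R^p$ and $d_i>0$ such that, under $\mu$, each $t_i=\langle w_i,x-x_0\rangle/d_i$ has mean in $[-1/20,1/20]$ and standard deviation in $[0.9,1.1]$.

After translating $x$ and rescaling $w_i$, we take $x_0=0$ and $d_i=1$. By (F1), each of the events $t_i\ge1/20$ and $t_i\le-1/20$ has probability at least $1/4$.

The following lemma takes the place of a smoothness assumption.

**Lemma 2.2.** Consider any measure satisfying Assumption 1.1. Let $t$ be one of its predictors, and let $\psi$ be the corresponding term minus an affine function. Suppose $\psi$ has a minimizer in $[0,1/40]$, and $\mathbf P(\pm t\ge1/20)\ge1/5$ for both signs. Then
$$\mathbf E|\psi'(t)|\le400\operatorname{cov}(\psi'(t),t)\le400 .$$

*Proof.* Let $t'$ be an independent copy of $t$. The product $(\psi'(t)-\psi'(t'))(t-t')$ is nonnegative and has mean $2\operatorname{cov}(\psi'(t),t)$. Given $t$, it is at least $|\psi'(t)|/40$ with probability at least $1/5$. This proves the first inequality.

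Let $e^{-W}$ be the density of $t$. By (F2), $W-\psi$ is convex on the support of $t$. Hence
$$\operatorname{cov}(\psi'(t),t)\le\mathbf E[W'(t)(t-\mathbf Et)]\le1 .$$
The last step is an integration by parts, in which the boundary terms are nonpositive. ∎

Put $\Lambda=C_1N/\eta$, with $C_1$ a large constant, and $h=\Lambda^{-2}$. Let $\psi_i$ be $f_i$ minus its chord over $[0,h]$. Then
$$U(x)=\text{const}+\langle\ell,x\rangle+\sum_i\psi_i(t_i)$$
for a known vector $\ell$.

Consider intervals with endpoints in $h\mathbb Z$ that contain $[0,h]$ and lie in $[-\Lambda,\Lambda]$. Let $[a_i-h,b_i+h]$ be the largest one on whose cells all chord slopes of $\psi_i$ lie in $[-\Lambda,\Lambda]$. It is found by bisection. Let $g_i$ interpolate $\psi_i$ linearly on the grid in $[a_i,b_i]$, and continue it with slopes $-\Lambda$ and $\Lambda$ outside. Define
$$\tilde U(x)=\langle\ell,x\rangle+\sum_i g_i(t_i),\qquad \tilde\mu\propto e^{-\tilde U},\qquad s_i=g_i'(t_i).$$
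Each $g_i$ is convex, and one value of it costs $O(1)$ evaluations of $f_i$.

**Proposition 2.3.** Under Assumption 2.1, $\|\tilde\mu-\mu\|_{TV}\le\eta$. Under $\tilde\mu$, each $t_i$ has density at most $C$ and $\mathbf Et_i^2\le C$. Moreover,
$$\mathbf E|s_i|\le400,\qquad \sum_i\mathbf E|s_i|\le400p. \tag{1}$$

*Proof.* If $t_i>b_i+2h$ and $\psi_i(t_i)$ is finite, then $t_i>\Lambda$ or $\psi_i'(t_i)>\Lambda$. The same holds on the left. Lemma 2.2 and (F1) therefore give $\mu(t_i\notin[a_i,b_i])\le C/\Lambda$. In particular $[0,h]\subset[a_i,b_i]$, so $g_i$ is minimized at $0$.

On $[a_i,b_i]$ we have $|\psi_i'|\le\Lambda$, and so $0\le g_i-\psi_i\le2/\Lambda$. With $K=\{x:t_i\in[a_i,b_i]\text{ for all }i\}$, it follows that
$$\|\tilde\mu-\mu\|_{TV}\le\tilde\mu(K^c)+CN/\Lambda. \tag{2}$$

To bound $\tilde\mu(K^c)$, replace the outer slopes by $\pm\Lambda'$, where $\Lambda'\ge\Lambda$. Call $\Lambda'$ good if the resulting density is integrable and gives $K^c$ probability at most $1/100$. For good $\Lambda'$, the bound (2) shows that Lemma 2.2 applies to the resulting measure. Markov's inequality then improves the probability of $K^c$ to $400N/\Lambda<1/100$.

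Large $\Lambda'$ are good, since the $w_i$ span $\mathbb R^p$. The good values form a half-line, which is closed by monotone convergence. It is also open in $[\Lambda,\infty)$. Indeed, a convex potential with integrable exponential grows at least linearly, so dominated convergence applies to small changes of $\Lambda'$. Thus $\Lambda$ is good, and (2) is at most $\eta$.

By (F1) and this total variation bound, $t_i$ has bounded mean under $\tilde\mu$ and standard deviation between $c$ and $C$. This gives the density and moment bounds. Finally, (1) follows from Lemma 2.2 and the identity
$$\sum_i\operatorname{cov}(s_i,t_i)=\mathbf E\langle\nabla\tilde U,x-\mathbf Ex\rangle=p. \qquad ∎$$

From now on, expectations involving $x$ are under $\tilde\mu$. The next lemma says that bounded functions of the slopes behave like uncorrelated variables, however correlated the predictors are. It is a nonsmooth form of the Brascamp–Lieb inequality [7].

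**Lemma 2.4.** Let $\phi_i$ be 1-Lipschitz functions that vanish outside $[-2R,2R]$. For every $\alpha\in\mathbb R^N$,
$$\operatorname{var}\Big(\sum_i\alpha_i\phi_i(s_i)\Big)\le CR|\alpha|^2 .$$

*Proof.* Write $\phi_i=\phi_i^+-\phi_i^-$, where $\phi_i^\pm(s)=\int_{-\infty}^s(\phi_i')_\pm$. Let $H_i^\pm$ be a primitive of $\phi_i^\pm\circ g_i'$. The functions $H_i^\pm$ are convex and Lipschitz, and $g_i-H_i^+-H_i^-$ is convex. Put
$$D_u=\sum_i\sum_\pm\big[H_i^\pm(t_i\pm u\alpha_i)-H_i^\pm(t_i)\big].$$
Then $\tilde U+D_u$ is jointly convex in $(x,u)$, so $\log\mathbf Ee^{-D_u}$ is concave in $u$ by (F2).

As $u\to0$, the quotient $D_u/u$ converges boundedly and almost surely to $\sum\alpha_i\phi_i(s_i)$. Expanding $\log\mathbf Ee^{-D_u}+\log\mathbf Ee^{-D_{-u}}\le0$ gives
$$u^2\operatorname{var}\Big(\sum_i\alpha_i\phi_i(s_i)\Big)\le\mathbf E(D_u+D_{-u})+o(u^2).$$
For a convex Lipschitz function $H$, the difference $H(t+b)+H(t-b)-2H(t)$ is nonnegative. Its integral over $t$ is $b^2$ times the total increase of $H'$. The increases for $H_i^+$ and $H_i^-$ sum to at most $4R$, and $t_i$ has density at most $C$. Hence $\mathbf E(D_u+D_{-u})\le CRu^2|\alpha|^2$. ∎

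### 2.2 Data augmentation

Put $R=C_0\log(2N)$, where $C_0$ is a sufficiently large universal constant. Let $\chi$ equal $1$ on $[-R,R]$, vanish outside $[-2R,2R]$, and be linear in between.

The tuning parameters are numbers $c_i\in[-2R,2R]$ and a positive definite matrix $\Gamma$. Define
$$e_i=\mathbf E[\chi(s_i)(s_i-c_i)],\qquad r_i^2=w_i^{\top}\Gamma w_i,\qquad \sigma_i=R\max(1,r_i).$$

**Assumption 2.5.** We have $r_i\le1/\eta$ for all $i$, and we know $\kappa\in[1,1/\eta]$ such that
$$\operatorname{cov}(x)\preceq\kappa\Gamma,\qquad\sum_ie_i^2\le\kappa R .$$

Change coordinates so that $\Gamma=I$ and $r_i=|w_i|$. Put $F_i(t)=g_i(t)-c_it$, and let
$$\Omega=\{q=(x,y)\in\mathbb R^{p+N}:\ \sigma_iy_i>F_i(t_i)\text{ for all }i\}.$$
On this polyhedron define
$$\nu(dq)\propto e^{-\langle G,q\rangle}dq,\qquad G=\Big(\ell+\sum_ic_iw_i,\ \sigma_1,\dots,\sigma_N\Big).$$
Under $\nu$, the variable $x$ has law $\tilde\mu$. The slacks $E_i=\sigma_iy_i-F_i(t_i)$ are independent standard exponentials, and are independent of $x$.

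Let $\mathcal A$ be the nonnegative self-adjoint operator associated with the form $\int|\nabla\varphi|^2d\nu$ on $H^1(\nu)$. We need the following standard consequence of convexity, which is proved in the Appendix.

**Lemma 2.6.** Let $\varphi$ be in the domain of $\mathcal A$. Then $\mathcal A\varphi=-\Delta\varphi+\langle G,\nabla\varphi\rangle$, and $\|\nabla^2\varphi\|\le\|\mathcal A\varphi\|$ in $L^2(\nu)$, with the Hilbert–Schmidt norm on the Hessian. The trace of $\nabla\varphi$ on each facet is tangent to that facet.

The next theorem is the central estimate. Its proof uses the Poisson equation in the manner of [5] to bound $\operatorname{cov}(y)$ by a small multiple of the unknown Poincaré constant. Fact (F3) then closes the inequality.

**Theorem 2.7.** Under Assumptions 2.1 and 2.5, the Poincaré constant of $\nu$ satisfies
$$C_P\le C_2\kappa\log(2N)$$
for a universal constant $C_2$.

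*Proof.* By (F3), $C_P$ is finite. Fix a unit vector $a\in\mathbb R^N$, and let $\tau^2=\operatorname{var}\langle a,y\rangle$. Solve $\mathcal A\varphi=\langle a,y-\mathbf Ey\rangle$, and write $\xi=\nabla\varphi=(\xi_x,\xi_1,\dots,\xi_N)$. Then
$$\tau^2=\sum_ia_i\mathbf E\xi_i,\qquad\|\xi\|\le\sqrt{C_P}\,\tau,\qquad\|\nabla\xi\|\le\tau .$$
Let $\chi_i=\chi(s_i)$. Let $n_i(x)$ be the gradient of $y_i-F_i(t_i)/\sigma_i$, which is normal to the boundary where $E_i=0$. We have
$$\tau^2=\sum_ia_i\mathbf E[(1-\chi_i)\xi_i]+\sum_ia_i\mathbf E[\chi_i\langle n_i,\xi\rangle]+\mathbf E\langle Y,\xi_x\rangle, \tag{3}$$
where
$$Y=\sum_i\frac{a_i}{\sigma_i}\chi_i\,(s_i-c_i)\,w_i .$$

*First term.* By (1), $\mathbf P(\chi_i\ne1)\le400/R$. Cauchy–Schwarz bounds the term by $20R^{-1/2}\|\xi\|$.

*Second term.* Given all other coordinates, $y_i$ is its lower limit plus an exponential variable of rate $\sigma_i$. By Lemma 2.6, $\langle n_i,\xi\rangle$ vanishes at that limit. Since $\chi_i$ and $n_i$ depend only on $x$, integration by parts in $y_i$ gives
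$$\mathbf E[\chi_i\langle n_i,\xi\rangle]=\sigma_i^{-1}\mathbf E[\chi_i\langle n_i,\partial_{y_i}\xi\rangle].$$
Where $\chi_i\neq0$ we have $|F_i'|\le4R$, and hence $|n_i|\le5$. The second term is therefore at most $5R^{-1}\|\nabla\xi\|\le5\tau/R$.

*Third term.* The function $s\mapsto\chi(s)(s-c_i)$ is 5-Lipschitz. Lemma 2.4, applied to each coordinate of $Y$, gives
$$\mathbf E|Y-\mathbf EY|^2\le CR\sum_i a_i^2r_i^2/\sigma_i^2\le C/R .$$
For the mean of $Y$, test the Poisson equation against the linear function $\langle\mathbf EY,x\rangle$:
$$\langle\mathbf EY,\mathbf E\xi_x\rangle=\oper{cov}\big(\langle\mathbf EY,x\rangle,\langle a,y\rangle\big)\le\tau\operatorname{sd}\Big(\sum_i\frac{a_ie_i}{\sigma_i}t_i\Big)\le\frac{C\tau|e|}{R}\le C\tau\sqrt\kappa .$$

Substituting these bounds in (3) gives $\tau\le C\sqrt{C_P/R}+C\sqrt\kappa$, with $C$ independent of $R$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So (F3) yields
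$$C_P\le C\log(2N)\,(\kappa+C_P/R).$$
For large $C_0$, the last term is absorbed into the left side. ∎

### 2.3 Basic mixing results

Give $q$ a velocity $v$ with the standard Gaussian law $\gamma$. Let the pair move according to $\dot q=v$ and $\dot v=-G$, with specular reflection at $\partial\Omega$. Replace $v$ by a fresh draw at the times of a Poisson process of rate
$$\lambda=(C_2\kappa\log(2N))^{-1/2}.$$

**Theorem 2.8.** Under Assumptions 2.1 and 2.5, this process is defined from almost every starting point and preserves $\nu\otimes\gamma$. At stationarity, the mean number of collisions with $\{E_i=0\}$ per unit time is at most $C\sigma_i$. Its transition operator at time $T$ has norm at most $2e^{-\lambda T/34}$ on mean zero functions in $L^2(\nu\otimes\gamma)$.

Given Theorem 2.7, this rate is of a known type [11, 20]. Our domain is unbounded and has corners, so we include a proof in the Appendix.

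Set $T=34(2L+1)/\lambda$. The exact kernel $\mathcal P$ draws $y$ given $x$, draws $v$, runs the process for time $T$, and returns the new $x$. It preserves $\tilde\mu$ and satisfies (a) and (b) of Definition 1.2 with accuracy $\eta$.

## 3. The approximating kernel

To simulate $\mathcal P$ directly, we would have to examine every observation after each collision. We now show that almost all of these examinations can be omitted.

Use a time grid of mesh $\delta=2^{-J}T$ and a speed bound $V$. Call observation $i$ *$\theta$-safe* at $q$ if
$$\sigma_i(y_i-V\theta)>\max_\pm F_i(t_i\pm Vr_i\theta).$$
By convexity, a $\theta$-safe observation is also safe for all smaller $\theta$.

The kernel $\mathcal P_\eta$ uses the same random variables as $\mathcal P$, and follows these rules.

1. Inspect every observation at time zero.
2. At an inspection of $i$, find the largest $\theta\in\{\delta,2\delta,4\delta,\dots,T\}$ for which $i$ is $\theta$-safe. Inspect it again after time $\theta$. If there is no such $\theta$, call $i$ *critical* and inspect it again after time $\delta$.
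3. If no observation is critical at a grid time, move freely during the following grid interval.
4. If only $i$ is critical, simulate that interval exactly, using as walls only the linear pieces of $F_i$ that meet $[t_i-h,t_i+h]$. There are at most four such pieces, and each collision time solves a quadratic equation.
5. If two observations are critical at the same time, stop and return the starting point.

Inspection times are kept in a priority queue, so idle grid times cost nothing. Each $y_i$ and its velocity are stored with a time stamp. They are updated only when observation $i$ is used or the velocity is refreshed.

**Theorem 3.1.** Under Assumptions 2.1 and 2.5, one can choose $\delta$ and $V$ so that $\mathcal P_\eta$ is an $(\eta,B)$-sampler for $\mu$, with
$$B\le CL^5\sqrt\kappa\,\sum_{i=1}^N(1+r_i).$$

*Proof.* Run the exact stationary process on $[0,2T]$. Let $\mathcal G$ be the event that both of the following hold:

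* On each grid interval, every $t_i$ has total variation at most $Vr_i\delta$, and every $y_i$ has total variation at most $V\delta$.
* At each grid time, at most one observation fails to be $\delta$-safe.

*Probability of $\mathcal G$.* Fix a unit vector $u$, and let $Z$ be the average of $|\langle u,v\rangle|$ over one grid interval. At each fixed time, $v$ is standard Gaussian. Jensen's inequality therefore gives $\mathbf Ee^{Z^2/4}\le\sqrt2$. The first condition fails with probability at most $CNT\delta^{-1}e^{-V^2/4}$.

An observation that is not $\delta$-safe has $E_i\le CV\delta\Lambda\sigma_i$. The slacks are independent, so the second condition fails with probability at most $CT\delta(V\Lambda\sum_i\sigma_i)^2$.

The quantities $N,T,\Lambda,1/h$ and $\sigma_i$ are bounded by fixed powers of $1/\eta$. We can therefore choose $J=O(L)$ and $V=O(\sqrt L)$, with $V\ge1$, so that $\mathbf P(\mathcal G)\ge1-\eta$ and $Vr_i\delta\le h$ for all $i$.

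*Agreement on $\mathcal G$.* A $\theta$-safe observation cannot cause a collision during the next $\theta$ units of time. The predictor of a critical observation moves by at most $h$ in one grid interval. By induction over grid intervals, the algorithm follows the exact trajectory.

*Cost on $\mathcal G$.* We first show that, at stationarity,
$$\mathbf P(i\text{ is not }\theta\text{-safe})\le CV\sigma_i\theta. \tag{4}$$
Put $b=Vr_i\theta$. The set $\{t:g_i'(t)>z\}$ is a half-line or empty, and $t_i$ has bounded density. Using (1),
$$\mathbf E\big[1\wedge b\,g_i'(t_i+b)_+\big]\le b\int_0^{1/b}\big(\mathbf P(s_i>z)+Cb\big)\,dz\le Cb .$$
The same estimate holds to the left. Since $E_i$ is exponential and independent of $x$, the probability in (4) is at most $V\sigma_i\theta+|c_i|b+Cb$. This proves (4).

Suppose an inspection of $i$ results in a waiting time $\theta<T$. Then $i$ is not $2\theta$-safe at that inspection. On $\mathcal G$, it therefore fails to be $4\theta$-safe at each of the $\theta/\delta$ grid times in the half-open waiting interval. These intervals are disjoint. By (4), the expected number of such inspections on $\mathcal G$ is at most
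$$\frac\delta\theta\cdot\frac{2T}\delta\cdot CV\sigma_i\theta\le CV\sigma_iT .$$
Summing over the $J$ values of $\theta$, and allowing for waits of length $T$, gives at most $CJV\sigma_iT\le CL^4\sqrt\kappa(1+r_i)$ expected inspections of $i$. Each one costs $O(L)$ row operations.

By Theorem 2.8, the expected number of collisions is at most $CT\sum_i\sigma_i$. Each costs $O(1)$ row operations, because the normal involves only $x$ and one coordinate of $y$. The expected number of refreshments is $O(L)$. Each of these, as well as the initial and final changes of coordinates, costs $O(N)$ row operations. ∎

**Remark 3.2.** The cancellation of $\theta$ in the count of inspections is the reason for using ballistic motion. Safety for time $\theta$ requires a clearance of order $\theta$. A diffusive chain would require a clearance of order $\sqrt\theta$, and the shortest waiting times would dominate the cost.

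## 4. Applications

### 4.1 Achieving the tuning conditions

A polylogarithmic number of draws already gives a useful tuning. Put $m=\lceil CL^5\rceil$.

**Proposition 4.1.** From $m$ independent draws from $\mu$, one can construct parameters that satisfy Assumptions 2.1 and 2.5 with probability at least $1-CN\eta$. They have $\kappa=Cp$ and $\sum_ir_i\le N$.

*Proof.* Let $x_0$ be the sample mean, and let $d_i$ be the sample standard deviation of $\langle w_i,x\rangle$. By (F1), each standardized predictor may be truncated at $CL$, outside an event of probability $\eta^2$ per draw. Hoeffding's inequality for the first two moments then gives Assumption 2.1.

In the resulting normalization, take
$$c_i=0,\qquad\Gamma=\Gamma_0:=\frac Np\Big(\sum_iw_iw_i^{\top}\Big)^{-1}.$$
Then $\sum_ir_i^2=N$. With $S=\mathbf E\,xx^{\top}$,
$$\operatorname{tr}(\Gamma_0^{-1}S)=\frac pN\sum_i\mathbf Et_i^2\le Cp. \tag{5}$$
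Hence $\operatorname{cov}(x)\preceq S\preceq Cp\,\Gamma_0$. Also $|e_i|\le\mathbf E|s_i|$, so (1) gives $\sum_ie_i^2\le Cp$. ∎

Now keep $x_0$ and the $d_i$ fixed, and with them $\tilde\mu$. The next result improves $\Gamma$ and the $c_i$. It allows dependent draws, so that the chain can supply its own pilot.

**Proposition 4.2.** Suppose Assumption 2.1 holds and $1\le k\le p$. Take $\lceil CL\rceil$ independent stationary runs of length $k$ from a kernel that preserves $\tilde\mu$ and has norm at most $\eta^2$ on mean zero functions. From these runs one can construct parameters that, with probability at least $1-CN^2\eta$, satisfy Assumption 2.5 with
$$\kappa=CLp/k,\qquad\sum_ir_i\le CLN .$$

*Proof. The matrix.* Let $X_1,\dots,X_k$ be the first run, and set
$$\hat S=\frac1k\sum_jX_jX_j^{\top},\qquad\Gamma=\Gamma_0+\hat S .$$
By (F1), all $|\langle w_i,X_j\rangle|$ are at most $CL$, except with probability $Nk\eta$. This gives the required bounds on the $r_i$.

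Put $b=k/(14L)$. If $b<1$, the covariance bound follows from (5). Otherwise, let $u=C'p/b$ with $C'$ large, and define
$$Q=S+u\Gamma_0,\qquad z_j=Q^{-1/2}X_j,$$
$$Z_j=z_jz_j^{\top}\mathbf 1\{|z_j|^2\le b\}+uQ^{-1/2}\Gamma_0Q^{-1/2}.$$
By (5), $\mathbf P(|z_j|^2>b)\le C/C'$. By (F1), the fourth moment of a linear function is at most a constant times the square of its second moment. So for large $C'$, truncation removes at most half of $\mathbf Ez_jz_j^{\top}$. Thus $0\preceq Z_j\preceq2bI$ and $\mathbf EZ_j\succeq I/2$. Convexity of the exponential on $[-1,0]$ then gives
$$\mathbf Ee^{-Z_j/(2b)}\preceq e^{-1/(7b)}I .$$

We follow the method of [1]. Put $A_j=\exp(-\sum_{l\le j}Z_l/(2b))$. The Golden–Thompson inequality and the correlation bound, applied entry by entry, give
$$\mathbf E\operatorname{tr}A_j\le\mathbf E\operatorname{tr}\big(A_{j-1}e^{-Z_j/(2b)}\big)\le e^{-1/(7b)}\,\mathbf E\operatorname{tr}A_{j-1}+p\eta^2 .$$
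Here we used that both matrices have Hilbert–Schmidt norm at most $\sqrt p$. Hence $\mathbf E\operatorname{tr}A_k\le(k+1)p\eta^2$.

If $k^{-1}\sum_jZ_j$ has an eigenvalue below $1/7$, then $\operatorname{tr}A_k\ge\eta$. This has probability at most $(k+1)p\eta$. Otherwise $\hat S+u\Gamma_0\succeq Q/7$, and so $S\preceq7\max(1,u)\Gamma$.

*The slopes.* Put $c_i^*=\mathbf E[\chi_is_i]/\mathbf E\chi_i$, where $\chi_i=\chi(s_i)$. Since $c_i^*$ minimizes $c\mapsto\mathbf E[\chi_i(s_i-c)^2]$,
$$\operatorname{var}\big(\chi_i(s_i-c_i^*)\big)\le\mathbf E[\chi_is_i^2]\le2R\,\mathbf E|s_i| .$$
In each run, estimate $c_i^*$ by the corresponding ratio of sample means, using zero if the denominator vanishes. The estimate lies in $[-2R,2R]$.

For large $C_0$, (1) and Markov's inequality show that the denominator is at least $1/2$ with probability at least $0.9$. Chebyshev's inequality and the correlation bound then show that, with probability at least $0.8$, the squared error is at most $CR\,\mathbf E|s_i|/k$.

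Let $c_i$ be a median of these estimates over the runs. It satisfies the same bound except with probability $\eta$. Since $|e_i|\le|c_i-c_i^*|$, the second inequality in (1) gives $\sum_ie_i^2\le CRp/k$. ∎

Although there are $N$ slopes to estimate, (1) makes their total variance of order $p$, up to a logarithm. This is why the pilot size grows only polylogarithmically with $N$.

*Proof of Theorem 1.4.* Take $\eta=(\epsilon/2N)^C$. Use $m$ draws for Proposition 4.1, and $\lceil CL\rceil k$ further draws for Proposition 4.2. The latter can be coupled with independent draws from $\tilde\mu$, outside an event of probability $CLk\eta$. Computing the parameters and changing coordinates costs $\tilde O(Np^2)$ operations. Theorem 3.1 gives the stated value of $B$. ∎

### 4.2 Application to burn-in

We use the tempering path of Lovász and Vempala [25]. Two groups of particles tune each other, as in ensemble samplers [13]. We then improve the tuning by successive doubling, in the spirit of the rounding algorithm in [15].

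*Proof of Theorem 1.6.* Take $\eta=(\epsilon/(NnM))^C$. For $0<\beta\le1$, let $\mu_\beta\propto e^{-\beta U}$ on the box. Each $\mu_\beta$ satisfies Assumption 1.1. Write $\pi_\beta=\mu_\beta^{\otimes2m}$, which is a measure in dimension $D=2mp$.

*The schedule.* Let $Z(\beta)$ be the normalizing constant of $\pi_\beta$. The function $\beta U(x/\beta)$ is jointly convex, so $\beta^DZ(\beta)$ is log-concave by (F2). Take $j=\lceil2L\rceil$ and $\beta'=(1+\alpha)\beta$, with $0\le\alpha\le1/(2j\sqrt D)$. Then
$$\mathbf E_{\pi_\beta}\Big(\frac{d\pi_\beta}{d\pi_{\beta'}}\Big)^j=\frac{Z((1-j\alpha)\beta)\,Z(\beta')^j}{Z(\beta)^{j+1}}\le\big[(1-j\alpha)(1+\alpha)^j\big]^{-D}\le e^{1/2}.$$
By Markov's inequality, $d\pi_\beta/d\pi_{\beta'}\le2$ outside a set of $\pi_\beta$-probability $2\eta$.

Start with $2m$ independent uniform points in the box. Their joint law is at most $2\pi_{\beta_0}$, where $\beta_0=1/(4mM)$. The schedule goes from $\beta_0$ to $1$ in $\tilde O(\sqrt p)$ stages.

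*One stage.* Split the particles into two groups of $m$. Use the second group to tune a sampler for $\mu_{\beta'}$, as in Proposition 4.1. Apply one step of this sampler independently to each particle of the first group. Then repeat with the roles exchanged.

Suppose that, after removing a set of mass at most $2\eta$, the joint law is dominated by $2\pi_{\beta'}$. The tuning then fails on a set of mass at most $CN\eta$. For each value of the second group at which it succeeds, apply Proposition 1.3(ii) to the corresponding section of the joint density. Up to total variation error $C(N+m)\eta$, the updated first group has law $\mu_{\beta'}^{\otimes m}$ and is independent of the second group.

The same argument applies to the second update. It leaves the joint law within $C(N+m)\eta$ of $\pi_{\beta'}$. These errors add over the stages.

By Theorem 3.1, a stage uses $\tilde O(N\sqrt p)$ expected row operations outside the exceptional sets. Forming and factoring $\Gamma_0$ and transforming the rows costs $O(Np^{\omega-1})$ operations, by block matrix multiplication and recursive factorization. Over all stages, this is $\tilde O(Np)$ row operations and $\tilde O(Np^{\omega-1/2})$ further operations. The latter is $\tilde O(Np^2)$, since one may take $\omega=2.38$ [26].

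*Improving the tuning.* Outside the exceptional events, we now have $2m$ independent draws from $\mu$. Use $m$ of them for Proposition 4.1.

For $k=1,2,4,\dots$, ending with $k=p$, run $\lceil CL\rceil$ chains of length $k$ with the current sampler. Start each chain from an unused draw. Then retune by Proposition 4.2, which applies through the coupling in Proposition 1.3(i). Only $O(L^2)$ starting points are needed in all.

The sampler used in the round of length $k$ has $\kappa=\tilde O(p/k)$. That round therefore costs $\tilde O(kN\sqrt{p/k})\le\tilde O(Np)$ row operations, plus $O(Np^2)$ operations for linear algebra.

*Sampling.* The final sampler has $B=\tilde O(N)$. Run it for $n$ steps from one more unused draw. Proposition 1.3(i) gives both error bounds. The total exceptional probability is $\tilde O(N^2+n)\,\eta$, which is at most $c\epsilon$ by the choice of $\eta$. The stopping rule following Proposition 1.3 makes the bound on expected cost unconditional. ∎

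### 4.3 Application to logistic and probit regression

We return to the two regression models of [16]. Consider binomial logistic or probit regression with $m_i$ trials at observation $i$, and with a nondegenerate Gaussian prior. Transform the prior to $\mathrm N(0,I)$, absorbing its mean into offsets. Let $H\ge2$ bound the $m_i$, the transformed row norms and the absolute offsets.

**Corollary 4.3.** For every such data set, the conclusions of Theorem 1.6 hold for the posterior on $\mathbb R^p$, with $\tilde O$ hiding a universal power of $\log(NnH/\epsilon)$.

*Proof.* Omitting binomial coefficients, each likelihood term lies between $0$ and $Cm_i(1+t^2)$, where $t$ is its predictor including the offset. So the prior mean of their sum is at most an explicit polynomial $A$ in $N$ and $H$. By Jensen's inequality, the posterior is at most $e^A$ times the prior. It therefore gives mass at most $2pe^{A-b^2/2}$ to the complement of $[-b,b]^p$.

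Choose $b^2=2A+C\log(2p/\epsilon)$ and restrict to this box, adding $p$ constraint terms. Assumption 1.5 holds with $M$ polynomial in $N$, $H$ and $\log(1/\epsilon)$. Apply Theorem 1.6 with accuracy $c\epsilon$. ∎

Large counts, imbalance, separation and diffuse priors thus affect the cost only through logarithms.

## Appendix A. Additional proofs

### A.1 Proof of Lemma 2.6

Put $\psi=(1+\mathcal A)\varphi$, and extend it by zero outside $\Omega$. Let $\Phi\ge0$ be a smooth convex function that vanishes exactly on $\overline\Omega$. For instance, take a sum of smooth ramps, one for each facet. Let $\nu_k$ have density proportional to $e^{-\langle G,q\rangle-k\Phi}$, scaled to agree with $\nu$ on $\Omega$. Denote its $L^2$ norm by $\|\cdot\|_k$ and its operator by $\mathcal A_k$.

Solve $(1+\mathcal A_k)\varphi_k=\psi$. The energy identity and the integrated Bochner inequality on Euclidean space [3, Chapter 3] give
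$$\|\varphi_k\|_k^2+\|\nabla\varphi_k\|_k^2=\langle\psi,\varphi_k\rangle,\qquad\|\nabla^2\varphi_k\|_k\le\|\psi-\varphi_k\|_k .$$
So a subsequence of the restrictions to $\Omega$ converges weakly in $H^2(\nu)$.

Test the equation against a function in $C_c^\infty(\mathbb R^{p+N})$. The contribution from outside $\Omega$ tends to zero by Cauchy–Schwarz. The restrictions of such functions are dense in $H^1(\nu)$, so the weak limit is $\varphi$.

The energy identity and lower semicontinuity now imply $\|\varphi_k\|_k\to\|\varphi\|$. Hence $\|\psi-\varphi_k\|_k\to\|\mathcal A\varphi\|$, and the Hessian bound passes to the limit. Green's formula gives the differential equation and the boundary condition. ∎

### A.2 Proof of Theorem 2.8

*The flow.* By integrability, the convex sets $\{q\in\Omega:\langle G,q\rangle<E\}$ have finite volume, so they are bounded. Free motion conserves $\langle G,q\rangle+|v|^2/2$. Since $G\ne0$, every trajectory reaches the boundary in both time directions. Those that do so tangentially, or in a face of codimension at least two, form a null set.

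Let $\mathcal M$ consist of pairs $(q,v)$ with $q$ in the relative interior of a facet and $v$ pointing inward. Give it the flux measure
$$\mathfrak m(dq,dv)=|\langle v,n\rangle|\,\nu(q)\,dS(q)\,\gamma(dv),$$
where $n$ is the unit normal, $\nu(q)$ is the density and $dS$ is surface area. The conditional density of $y_i$ at its lower limit is $\sigma_i$. Hence the part of $\mathcal M$ belonging to observation $i$ has measure
$$(2\pi)^{-1/2}\,\mathbf E\big(\sigma_i^2+r_i^2F_i'(t_i)^2\big)^{1/2}\le C\sigma_i .$$

By Liouville's theorem, parametrizing states by their last collision and the elapsed time identifies $\nu\otimes\gamma$ with $\mathfrak m\otimes ds$. Parametrizing by the next collision instead shows that flight followed by reflection is an almost everywhere bijection of $\mathcal M$ preserving $\mathfrak m$.

Since $\mathfrak m$ is finite, Poincaré recurrence shows that the sum of the flight times diverges almost everywhere. The flow is therefore defined for all time and preserves $\nu\otimes\gamma$. Its mean collision rates are given by $\mathfrak m$. Refreshments at independent times preserve these properties.

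*The generator.* Let $\mathcal T$ be the skew-adjoint generator of the flow on $L^2(\nu\otimes\gamma)$. We claim that $\mathcal T\varphi=\langle v,\nabla\varphi\rangle$ for $\varphi\in H^1(\nu)$. We also claim that, for $\varphi$ in the domain of $\mathcal A$,
$$\mathcal T^2\varphi=-\mathcal A\varphi+\big(v^{\top}\nabla^2\varphi\,v-\Delta\varphi\big). \tag{6}$$
To see this, approximate $\varphi$ on bounded subsets of $\Omega$ by functions smooth up to the boundary, in $H^1$ or $H^2$ respectively. The fundamental theorem of calculus then holds along almost every flight, with endpoint values given by traces. At a collision $\varphi$ does not jump. Neither does $\langle v,\nabla\varphi\rangle$, since the velocity changes in the normal direction and $\nabla\varphi$ is tangent. The stated derivatives are in $L^2$, which proves both claims.

The bracket in (6) has mean zero in $v$. Its norm is $\sqrt2\|\nabla^2\varphi\|\le\sqrt2\|\mathcal A\varphi\|$.

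*The decay.* We use the modified norm of [10], with the shifted resolvent of [12]. Let $\Pi$ denote averaging over $v$, and write $f_\perp=f-\Pi f$. Let $f$ have mean zero, belong to the domain of $\mathcal T$, and evolve by $\partial_tf=\mathcal Tf-\lambda f_\perp$. Put
$$\varphi=(\lambda^2+\mathcal A)^{-1}\Pi f,\qquad\zeta^2=\langle\Pi f,\mathcal A\varphi\rangle .$$
By Theorem 2.7, $\mathcal A\ge\lambda^2$ on mean zero functions. The spectral theorem gives
$$\zeta^2\ge\tfrac12\|\Pi f\|^2,\qquad\|\mathcal A\varphi\|\le\zeta,\qquad\lambda\|\mathcal T\varphi\|\le\min\big(\zeta,\tfrac12\|\Pi f\|\big).$$
Also $\dot\varphi=(\lambda^2+\mathcal A)^{-1}\Pi\mathcal Tf$. Pairing this equation with $\dot\varphi$ gives
$$\lambda^2\|\dot\varphi\|^2+\|\mathcal T\dot\varphi\|^2=-\langle\mathcal T\dot\varphi,f_\perp\rangle,$$
so $\|\mathcal T\dot\varphi\|\le\|f_\perp\|$. Using (6), we obtain
$$\frac d{dt}\langle f,\mathcal T\varphi\rangle\ge\zeta^2-(1+\sqrt2)\,\zeta\|f_\perp\|-\|f_\perp\|^2\ge\tfrac12\zeta^2-4\|f_\perp\|^2 .$$

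The quantity $\mathcal H=\|f\|^2-\frac\lambda4\langle f,\mathcal T\varphi\rangle$ lies between $\frac{15}{16}\|f\|^2$ and $\frac{17}{16}\|f\|^2$. Since $\frac d{dt}\|f\|^2=-2\lambda\|f_\perp\|^2$,
$$\dot{\mathcal H}\le-\lambda\|f_\perp\|^2-\frac\lambda{16}\|\Pi f\|^2\le-\frac\lambda{17}\mathcal H .$$
The stated norm bound follows by density. ∎

## References

1. Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48.
2. Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
3. Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
4. Bardenet, R., Doucet, A. and Holmes, C. (2017). On Markov chain Monte Carlo methods for tall data. *J. Mach. Learn. Res.* 18.
5. Barthe, F. and Klartag, B. (2020). Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.* 64.
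6. Bierkens, J., Fearnhead, P. and Roberts, G. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* 47.
7. Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
8. Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
9. Damien, P., Wakefield, J. and Walker, S. (1999). Gibbs sampling for Bayesian non-conjugate and hierarchical models by using auxiliary variables. *J. R. Stat. Soc. B* 61.
10. Dolbeault, J., Mouhot, C. and Schmeiser, C. (2015). Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367.
11. Eberle, A. and Lörler, F. (2024). Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710.
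12. Fan, Z., Li, B. and Lu, J. (2026). Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method. Preprint.
13. Goodman, J. and Weare, J. (2010). Ensemble samplers with affine invariance. *Commun. Appl. Math. Comput. Sci.* 5.
14. Gryazina, E. and Polyak, B. (2014). Random sampling: Billiard Walk algorithm. *European J. Oper. Res.* 238.
15. Jia, H., Laddha, A., Lee, Y. T. and Vempala, S. (2021). Reducing isotropy and volume to KLS. *STOC*.
16. Johndrow, J. E. and Mattingly, J. C. (2017). Error bounds for approximations of Markov chains used in Bayesian sampling. arXiv:1711.05382.
17. Johndrow, J. E., Pillai, N. S. and Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.
18. Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
19. Kook, Y. and Vempala, S. (2025). Sampling and integration of logconcave functions by algorithmic diffusion. *STOC*.
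20. Liu, Y. P., Peng, R., Stepin, A. and Tang, C. (2026). Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.
21. Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
22. Mangoubi, O. and Vishnoi, N. K. (2019). Faster polytope rounding, sampling, and volume computation via a sub-linear ball walk. *FOCS*.
23. Pakman, A. and Paninski, L. (2014). Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. *J. Comput. Graph. Statist.* 23.
24. Prado, E., Nemeth, C. and Sherlock, C. (2024). Metropolis–Hastings with scalable subsampling. arXiv:2407.19602.
25. Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.
26. Coppersmith, D. and Winograd, S. (1990). Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9.
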